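\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}
\usepackage{hyperref}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MOTT}{\mathrm{MOTT}}
\newcommand{\MOAL}{\mathrm{MOAL}}

\title{MOTT and MOAL: Evaluation Measures for Biclustering Algorithms with Guarantees for All Class Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
External measures for biclustering are commonly judged by five meta-evaluation conditions inherited from traditional clustering and five that are specific to biclustering. MOCICE-BCubed F$_1$ was proposed as a measure satisfying all ten. We show that it violates three of them as they were stated, two of them already on partitions, and we present two new measures. The first, MOTT, is one minus a metric on the set of all biclusterings, including overlapping and non-exhaustive ones. Outside degenerate cases that cannot be avoided, it satisfies the ten conditions for all class sizes, with a restriction on the overlap of the modified clusters in three conditions. The second, MOAL, satisfies the ten conditions for all class sizes and with no restriction on the candidate. Finally, we prove that any metric satisfying the unrestricted conditions must be almost blind to certain arbitrarily large errors.
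\end{abstract}

\section{Introduction}
\label{sec:intro}

A biclustering algorithm returns groups of objects, each accompanied by the features that characterize it. The groups may overlap, and they need not cover the data. An \emph{external} evaluation measure scores this output, the \emph{candidate}, against a \emph{gold standard}, whose groups are called \emph{classes}.

Different measures rank candidates differently, so the measures are in turn tested against \emph{meta-evaluation conditions}. Amig\'o et al.~\cite{Amigo} gave four conditions for traditional clustering, Rosales-M\'endez and Ram\'irez-Cruz~\cite{cice} added a fifth, and Patrikainen and Meil\u{a}~\cite{PM} gave five for biclustering. We call these A.1--A.5 and B.1--B.5. The main result of Rosales-M\'endez and Ram\'irez-Cruz in~\cite{mocice} is that their measure MOCICE-BCubed F$_1$ satisfies both lists.

Another desirable property of a measure $f$ is that $1-f$ be a metric~\cite{Gosgens}. In that case
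\begin{equation}\label{eq:robust}
|f(\cG,\cC)-f(\cG,\cC')|\le 1-f(\cC,\cC'),
\end{equation}
so two annotators who nearly agree give nearly the same score to every candidate. MOCICE-BCubed F$_1$ lacks this property. So do the Omega index, overlapping normalized mutual information, element-centric similarity and the recent measure of DeWolfe et al., as discussed in~\cite{DeWolfe}. Metrics between clusterings are known, but those that we review in Section~\ref{sec:background} violate A.3 or A.4.

There is a second difficulty. The conditions are worded for classes of any size and for any surrounding clusters, and this is more demanding than their usual illustrations suggest. As worded in~\cite{mocice}, conditions A.2, A.3 and A.4 all fail for MOCICE-BCubed F$_1$, and A.4 fails for BCubed itself.

We address both problems. Throughout, A.1--A.4 are subject to two provisos, given in Section~\ref{sec:background}, without which they are contradictory. Our results are the following.
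\begin{enumerate}[(i)]
\item The measure MOTT is one minus a metric on all biclusterings, and it satisfies the ten conditions for all class sizes. In A.2--A.4 we restrict the overlap of the modified clusters, while overlap elsewhere is arbitrary. In B.1, a score of zero cannot decrease further.
\item The measure MOAL satisfies the ten conditions for all class sizes and all candidates, however they overlap. It is not symmetric.
\item A metric can satisfy the conditions as MOAL does only by being almost blind to certain arbitrarily large errors, which MOTT detects.
\end{enumerate}
To our knowledge, no earlier measure has been shown to have the properties in (i) or those in (ii), even on partitions.

Section~\ref{sec:background} states the conditions, reviews earlier measures and gives the counterexamples. Section~\ref{sec:proposal} defines the new measures and proves (i)--(iii). Section~\ref{sec:conclusions} discusses what remains open.

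\section{Background and previous work}
\label{sec:background}

Let $O$ be a finite set of objects and $F$ a finite set of features. A bicluster is a pair $(\bar G,\mathring G)$ of nonempty sets $\bar G\subseteq O$ and $\mathring G\subseteq F$. The \emph{micro-objects transformation}~\cite{PM} replaces it by the set $\bar G\times\mathring G$, from which it can be recovered. We therefore work with sets of \emph{points}, which may be objects or micro-objects.

A \emph{clustering} is a nonempty finite multiset of nonempty finite sets of points. Repeated clusters are thus allowed, and a biclustering is a clustering of micro-objects. For a clustering $\cG$, we write $U_\cG$ for the union of its clusters, $\cG(x)$ for the multiset of clusters containing $x$, and $m_\cG(x)=|\cG(x)|$. Higher values of a measure $f(\cG,\cC)$ are better.

We take the conditions from~\cite{mocice}. Each of A.1--A.4 describes two candidates that agree in all other clusters, and requires $f(\cG_1,\cC)<f(\cG_2,\cC)$.

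\begin{enumerate}[{A}.1-]
\item \textit{Homogeneity}: $\cG_2$ is obtained from $\cG_1$ by splitting a cluster $G$ into nonempty parts $G'$ and $G''$ contained in two different classes.
\item \textit{Completeness}: $\cG_2$ is obtained from $\cG_1$ by replacing two clusters $G'$ and $G''$, contained in the same class, by their union.
\item \textit{Rag bag}: Let $K$ consist of $n$ points of one class, let $z$ be a point of another class, and let $Z$ consist of $n$ points of $n$ different classes. Then $\cG_1$ has the clusters $K\cup\{z\}$ and $Z$, whereas $\cG_2$ has $K$ and $Z\cup\{z\}$.
\item \textit{Cluster size versus quantity}: A clustering $\cG$ has one cluster of size $r+1$ and $r$ clusters of size two, each contained in a class. In $\cG_1$ the $r$ pairs are split into singletons. In $\cG_2$ the large cluster is split instead, into parts of sizes $r$ and $1$.
\item \textit{Perfect match}: The score is optimal exactly when $\cG=\cC$.
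\end{enumerate}

A point is \emph{involved} if it lies in one of the clusters named in the condition. We always make the following two provisos:
\begin{center}
\emph{$n,r\ge2$, and every involved point belongs to exactly one class.}
\end{center}
If either is dropped, no measure satisfies the conditions. For $n=1$ and $\cC=\{\{1\},\{2\},\{3\}\}$, A.3 ranks each of $\{\{1,3\},\{2\}\}$ and $\{\{1\},\{2,3\}\}$ below the other. The same happens in A.4 for $r=1$ and $\cG=\cC=\{\{1,2\},\{3,4\}\}$. For $\cC=\{\{1\},\{2\},\{1,2\}\}$, A.1 and A.2 rank $\{\{1,2\}\}$ and $\{\{1\},\{2\}\}$ in opposite orders. Classes may overlap freely at points that are not involved.

The conditions for biclustering are the following.

\begin{enumerate}[{B}.1-]
\item \textit{Penalty for non-intersection area}: The score decreases when objects that occur in neither biclustering are added to the candidate, in existing or in new biclusters.
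\item \textit{Background independence}: Objects that occur in neither biclustering do not affect the score.
\item \textit{Scale invariance}: The score is unchanged when every object and every feature is replaced by $k$ copies.
\item \textit{Copy invariance}: The score is unchanged when both biclusterings are replaced by disjoint unions of $k$ copies of themselves.
\item \textit{Multiple cluster coverage penalty}: If there are at least two classes, the single bicluster formed by all their objects and features does not get the optimal score.
\end{enumerate}

The measure closest to our aims is MOCICE-BCubed F$_1$~\cite{mocice}. It is the harmonic mean of a precision $P$ and a recall $R$, obtained by weighting the pairwise scores of BCubed~\cite{Bagga,Amigo} with Jaccard coefficients. For two partitions of $N$ objects, its definition reduces to
\[
P=\frac1N\sum_{G,C}\frac{|G\cap C|^3}{|G|\,|G\cup C|},\qquad
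R=\frac1N\sum_{G,C}\frac{|G\cap C|^3}{|C|\,|G\cup C|}.
\]
Consider the following instances. By~\cite[Theorem~1]{mocice}, attaching a common feature set to all clusters and classes does not alter their scores.

\begin{itemize}
\item For A.2, let $\cC=\{\{1,2,3\}\}$,
\[
\cG_1=\{\{1,2,3\},\{1\},\{2\}\},\qquad \cG_2=\{\{1,2,3\},\{1,2\}\}.
\]
In $\cG_1$, the ordered pairs $(1,1)$ and $(2,2)$ have precision score $1/3$ and recall score $2/3$. In $\cG_2$, the four pairs in $\{1,2\}^2$ have scores $5/12$ and $5/6$. All other pairs score $1$.
\item For A.3, let $\cC=\{\{1,\dots,7\},\{8\},\{9\},\{10\}\}$,
\begin{align*}
\cG_1&=\{\{1,2,8\},\{9,10\},\{3,\dots,7\}\},\\
\cG_2&=\{\{1,2\},\{8,9,10\},\{3,\dots,7\}\}.
\end{align*}
\item For A.4, let $\cC=\{\{1,2,3\},\{4,\dots,7\},\{8,\dots,11\}\}$,
\begin{align*}
\cG_1&=\{\{1,2,3\},\{4\},\{5\},\{6,7\},\{8\},\{9\},\{10,11\}\},\\
\cG_2&=\{\{1,2\},\{3\},\{4,5\},\{6,7\},\{8,9\},\{10,11\}\}.
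\end{align*}
\end{itemize}
Table~\ref{tab:counter} shows that MOCICE-BCubed F$_1$ strictly prefers $\cG_1$ in all three cases. It is also not symmetric: in the first instance, $F_1(\cG_2,\cC)=200/243$ and $F_1(\cC,\cG_2)=7/8$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc}
& $P(\cG_1,\cC)$ & $P(\cG_2,\cC)$ & $R(\cG_1,\cC)$ & $R(\cG_2,\cC)$\\
\hline
A.2 & $23/27$ & $20/27$ & $25/27$ & $25/27$\\
A.3 & $569/1260$ & $47/105$ & $296/735$ & $13/35$\\
A.4 & $6/11$ & $17/33$ & $17/44$ & $3/11$\\
\hline
\end{tabular}
\caption{MOCICE-BCubed precision and recall on the three instances. Each condition requires $\cG_2$ to be preferred.}
\label{tab:counter}
\end{table}

The same instances test other measures. In the instance for A.3, the two candidates have the same cluster sizes and the same nonzero intersection sizes with the classes. They are therefore tied by every pair-counting index, including the correlation distance of G\"osgens et al.~\cite{Gosgens}. They are also tied by the variation of information and its Tsallis analogues~\cite{SJ,Furuichi}. The measure $F^*_{wo}$ of~\cite{DeWolfe} ranks them wrongly, with scores $25/42$ and $39/70$.

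In the instance for A.4, both candidates have BCubed precision $1$, while their BCubed recalls are $6/11$ and $17/33$. These two numbers are also their pointwise Jaccard indices, so A.4 fails both for BCubed and for van Staden's metric~\cite{vanStaden}. The biclustering measures CE, RNIA and E4SC fail A.3, as shown in~\cite{mocice}. Horta and Campello~\cite{HC} compare fourteen biclustering measures under a different list of eight properties, which we do not study here.

\section{Our proposal}
\label{sec:proposal}

Our first measure compares two clusterings in three ways. It asks how often each point is covered, which points are treated alike, and how well the clusters at each point match the classes at that point.

The \emph{cells} of $\cG$ are the parts into which $U_\cG$ is divided when two points are put together if and only if they belong to exactly the same clusters. If the clusters are disjoint, they are the cells.

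Let $\mu_\cG^x$ be the distribution of a cluster drawn uniformly from $\cG(x)$. If $x\notin U_\cG$, let it be concentrated on the empty set. Let $\Pi_x$ be the set of couplings of $\mu_\cG^x$ and $\mu_\cC^x$, that is, of distributions of pairs $(G,C)$ with these marginals. Define
\begin{align}
M_1(\cG,\cC)&=\sum_x\min\{m_\cG(x),m_\cC(x)\},\\
M_{3/2}(\cG,\cC)&=\frac1{20}\sum_{A,B}\left(18\,|A\cap B|^{3/2}+\frac{|A\cap B|^2}{\sqrt{|A|}}+\frac{|A\cap B|^2}{\sqrt{|B|}}\right),\label{eq:cells}\\
M_2(\cG,\cC)&=\sum_x\max_{\pi\in\Pi_x}\Ex_\pi|G\cap C|,
\end{align}
where $x$ ranges over $U_\cG\cup U_\cC$, $A$ over the cells of $\cG$ and $B$ over the cells of $\cC$. For $d\in\{1,3/2,2\}$, put $N_d(\cG)=M_d(\cG,\cG)$. Explicitly,
\[
N_1(\cG)=\sum_{G\in\cG}|G|,\qquad N_{3/2}(\cG)=\sum_A|A|^{3/2},\qquad N_2(\cG)=\sum_x\Ex_{\mu_\cG^x}|G|.
\]
Each $M_d$ is symmetric, is positive exactly when $U_\cG\cap U_\cC\neq\emptyset$, and satisfies
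\begin{equation}\label{eq:MleN}
0\le M_d(\cG,\cC)\le\min\{N_d(\cG),N_d(\cC)\}.
\end{equation}
For $d=3/2$, this holds because the pair $(A,B)$ contributes at most $|A\cap B|^{3/2}$, and $\sum_B|A\cap B|^{3/2}\le|A|^{3/2}$. The other two cases are immediate. Now let
\begin{align}
D_d(\cG,\cC)&=N_d(\cG)+N_d(\cC)-2M_d(\cG,\cC),\\
T_d(\cG,\cC)&=\frac{M_d}{N_d(\cG)+N_d(\cC)-M_d}=\frac{M_d}{M_d+D_d}.\label{eq:T}
\end{align}
In particular,
\begin{equation}\label{eq:D12}
D_1=\sum_x|m_\cG(x)-m_\cC(x)|,\qquad D_2=\sum_x\min_{\pi\in\Pi_x}\Ex_\pi|G\triangle C|.
\end{equation}
The \emph{Micro-Object Triple Tanimoto} measure is
\begin{equation}
\MOTT(\cG,\cC)=\tfrac13\left(T_1+T_{3/2}+T_2\right).
\end{equation}

The exponent $3/2$ is what secures A.4. The first term of~\eqref{eq:cells} satisfies that condition with a margin that does not depend on the class sizes. The other two terms, which are of BCubed type, secure A.3, and their weight is small enough to fit within this margin.

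Our second measure gives up symmetry in exchange for a loss that is additive over clusters. For finite sets $G$ and $C$, let
\[
\delta(G,C)=\sqrt{|G\setminus C|}+\sqrt{|C|}-\sqrt{|G\cap C|},
\]
which is nonnegative and vanishes exactly when $G=C$. Put
\[
L(\cG,\cC)=\sum_x\max\{m_\cG(x),m_\cC(x)\}\,\min_{\pi\in\Pi_x}\Ex_\pi\,\delta(G,C).
\]
The \emph{Micro-Object Additive Loss} measure is
\begin{equation}
\MOAL(\cG,\cC)=\left(1+\frac{D_1(\cG,\cC)}{\sum_{C\in\cC}|C|}+\frac{L(\cG,\cC)}{\sum_{C\in\cC}|C|^{3/2}}\right)^{-1}.
\end{equation}
Both measures take values in $[0,1]$. They can be evaluated in polynomial time, since each point requires one transportation problem between the clusters and the classes that contain it.

Several ingredients are borrowed. The quantity $1-T_1$ is RNIA with multiplicities~\cite{PM}. Comparing clusterings point by point is the idea of~\cite{Bagga,Gates,vanStaden}, and optimal transport between clusters appears in~\cite{ZLZ}. Distances based on powers of block sizes are studied in~\cite{SJ,Furuichi,Rastegin}. The normalization~\eqref{eq:T} is the Steinhaus transform~\cite{MS,CMZ}.

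We first check that the micro-objects transformation does not distort the evaluation of traditional clusterings.

\begin{theorem}\label{th:equiv}
MOTT and MOAL are unchanged when every point is replaced by $k$ copies. In particular, two traditional clusterings get the same scores as the biclusterings obtained by attaching a common nonempty feature set $X$ to all their clusters.
\end{theorem}

\begin{proof}
The sizes of all clusters, cells and intersections are multiplied by $k$. Each term of a sum over points occurs $k$ times, with the same multiplicities and couplings. Hence $M_d$, $N_d$ and $D_d$ are multiplied by $k^d$, while $L$ and $\sum|C|^{3/2}$ are multiplied by $k^{3/2}$. These factors cancel. For the last assertion, take $k=|X|$.
\end{proof}

The triangle inequality rests on the following lemma. Its proof adapts Rastegin's argument for conditional Tsallis entropies~\cite[Proposition~3]{Rastegin} to our weights and to families that cover different sets of points. Let $\cP$ and $\cQ$ each be a family of disjoint nonempty sets. For a nonempty set $P$, define
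\[
h_s(P,\cQ)=1-\sum_{Q\in\cQ}\left(\frac{|P\cap Q|}{|P|}\right)^{s},\qquad
\Lambda_s(\cP,\cQ)=\sum_{P\in\cP}|P|^{3/2}h_s(P,\cQ).
\]
Note that $h_s\ge0$ for $s\ge1$.

\begin{lemma}\label{lem:triangle}
For $s\ge3/2$ and any three such families,
\[
\Lambda_s(\cP,\cR)\le\Lambda_s(\cP,\cQ)+\Lambda_s(\cQ,\cR).
\]
\end{lemma}

\begin{proof}
Terms with $P\cap Q=\emptyset$ are omitted throughout. Since $t\mapsto t^s$ is superadditive,
\[
\sum_R|P\cap R|^s\ge\sum_{Q,R}|P\cap Q\cap R|^s=\sum_Q|P\cap Q|^s\bigl(1-h_s(P\cap Q,\cR)\bigr).
\]
Dividing by $|P|^s$ and rearranging gives
\[
h_s(P,\cR)\le h_s(P,\cQ)+\sum_Q\left(\frac{|P\cap Q|}{|P|}\right)^sh_s(P\cap Q,\cR).
\]
As $s\ge3/2$, we have $|P|^{3/2}(|P\cap Q|/|P|)^s\le|P\cap Q|^{3/2}\le|Q|^{1/2}|P\cap Q|$. Multiplying by $|P|^{3/2}$ and summing over $P$, we obtain
\[
\Lambda_s(\cP,\cR)\le\Lambda_s(\cP,\cQ)+\sum_Q|Q|^{1/2}\sum_P|P\cap Q|\,h_s(P\cap Q,\cR).
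\]
If $Q$ is partitioned into nonempty sets $Q_i$, Jensen's inequality for $t^s$ gives $\sum_i|Q_i|h_s(Q_i,\cR)\le|Q|h_s(Q,\cR)$. Apply this to the sets $P\cap Q$ together with the part of $Q$ not covered by $\cP$, if there is one, and discard the nonnegative term of that part. The inner sum above is then at most $|Q|h_s(Q,\cR)$, as required.
\end{proof}

\begin{theorem}\label{th:metric}
The function $1-\MOTT$ is a metric on the set of all clusterings, and hence on the set of all biclusterings.
\end{theorem}

\begin{proof}
Symmetry is clear. We first show that each $D_d$ satisfies the triangle inequality. For $D_1$, this follows from~\eqref{eq:D12}.

For $D_2$, fix clusterings $\cG,\cH,\cC$ and a point $x$. Take optimal couplings at $x$ for $(\cG,\cH)$ and for $(\cH,\cC)$. Draw $H$ from $\mu_\cH^x$, and then draw $G$ and $C$ from their conditional distributions given $H$ under these couplings. The pair $(G,C)$ is a coupling for $(\cG,\cC)$. Now take expectations in $|G\triangle C|\le|G\triangle H|+|H\triangle C|$ and sum over $x$.

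For $D_{3/2}$, let $\cP$ and $\cQ$ be the families of cells of $\cG$ and $\cC$. Expanding the definitions gives
\[
D_{3/2}=\tfrac9{10}\bigl(\Lambda_{3/2}(\cP,\cQ)+\Lambda_{3/2}(\cQ,\cP)\bigr)+\tfrac1{10}\bigl(\Lambda_2(\cP,\cQ)+\Lambda_2(\cQ,\cP)\bigr),
\]
so Lemma~\ref{lem:triangle} applies.

Next, fix $d$ and omit it from the notation. By~\eqref{eq:T}, $1-T=2D/(D+N(\cG)+N(\cC))$, which increases with $D$. Put $u=D(\cG,\cH)$ and $v=D(\cH,\cC)$. By~\eqref{eq:MleN}, both $u+N(\cG)$ and $v+N(\cC)$ are at least $N(\cH)$. Therefore
\begin{align*}
1-T(\cG,\cC)&\le\frac{2(u+v)}{u+v+N(\cG)+N(\cC)}\\
&\le\frac{2u}{u+N(\cG)+N(\cH)}+\frac{2v}{v+N(\cH)+N(\cC)}\\
&=\bigl(1-T(\cG,\cH)\bigr)+\bigl(1-T(\cH,\cC)\bigr).
\end{align*}
Averaging over $d$ proves the triangle inequality for $1-\MOTT$.

Finally, $\MOTT(\cG,\cG)=1$. Conversely, $\MOTT(\cG,\cC)=1$ implies $D_1=D_2=0$. By~\eqref{eq:D12}, we then have $m_\cG(x)=m_\cC(x)$ and $\mu_\cG^x=\mu_\cC^x$ for all $x$. Thus $\cG(x)=\cC(x)$ as multisets for all $x$. Since clusters are nonempty, $\cG=\cC$.
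\end{proof}

A bounded symmetric dissimilarity can always be made into a metric by adding a large constant to the distance between distinct arguments, but this makes~\eqref{eq:robust} useless. MOTT has no such jump. Fix the numbers of clusters and classes, and record how many points have each pattern of memberships. Each $M_d$ and $N_d$ is a continuous homogeneous function of these counts, and the denominator in~\eqref{eq:T} is positive. Hence MOTT depends continuously on the proportions of the patterns.

We now turn to A.1--A.4, for which we use two observations.

The first concerns MOTT. A cell $A$ of $\cG$ that is contained in a cell $B_A$ of $\cC$ contributes $(19|A|^{3/2}+|A|^2/\sqrt{|B_A|})/20$ to $M_{3/2}$. Suppose that some cells of this kind are subdivided and all other cells are kept. Let $\alpha\ge0$ and $\beta\ge0$ be the resulting decreases of $\sum|A|^{3/2}$ and $\sum|A|^2/\sqrt{|B_A|}$, summed over the affected cells. Then
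\begin{equation}\label{eq:pure}
M_{3/2}\text{ decreases by }\frac{19\alpha+\beta}{20},\qquad
D_{3/2}\text{ increases by }\frac{9\alpha+\beta}{10}.
\end{equation}

The second concerns MOAL. An involved point $x$ has a unique class $C_x$ and is covered by both candidates. Its coupling is therefore unique, and it contributes $\sum_{G\in\cG(x)}\delta(G,C_x)$ to $L$. The contribution of any other point is the same for both candidates. Hence the change in $L$ equals the change in the total \emph{cost} of the modified clusters, where
\[
c(G)=\sum_{x\in G}\delta(G,C_x).
\]
This holds however the clusters overlap. If $G$ is contained in a class $C$, then
\begin{equation}\label{eq:cost}
c(G)=|G|\bigl(\sqrt{|C|}-\sqrt{|G|}\bigr).
\end{equation}
In the proofs below, $N_d$ refers to the candidate, since the gold standard is fixed.

\begin{theorem}\label{th:A1}
MOTT and MOAL satisfy condition A.1 (Homogeneity).
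\end{theorem}

\begin{proof}
The split preserves all multiplicities, so $T_1$ and $D_1$ are unchanged. No class meets both $G'$ and $G''$.

If $x\in G'$ and $C\in\cC(x)$, then $G\cap C=G'\cap C$, and similarly for $G''$. Thus $M_2$ is unchanged and positive, while $N_2$ strictly decreases. Hence $T_2$ strictly increases.

Each cell $A\subseteq G$ is replaced by the nonempty sets among $A\cap G'$ and $A\cap G''$, and the other cells are kept. A cell of $\cC$ lies in a class, so it meets at most one of these two sets. The nonzero intersections in~\eqref{eq:cells} therefore stay the same, and the candidate cells containing them can only shrink. So $M_{3/2}$ does not decrease and $N_{3/2}$ does not increase. Thus $T_{3/2}$ does not decrease, and MOTT strictly increases.

For MOAL, $c(G)-c(G')-c(G'')=|G'|\sqrt{|G''|}+|G''|\sqrt{|G'|}>0$.
\end{proof}

\begin{theorem}\label{th:A2}
MOAL satisfies condition A.2 (Completeness). MOTT satisfies it whenever no point of $G'\cap G''$ lies in a third cluster, and in particular whenever $G'$ and $G''$ are disjoint.
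\end{theorem}

\begin{proof}
Let $H=G'\cup G''$, and let $C$ be the class containing $H$. The merge leaves $M_1>0$ unchanged and decreases $D_1$ by $|G'\cap G''|$.

For MOAL,~\eqref{eq:cost} gives
\[
c(G')+c(G'')\ge(|G'|+|G''|)\bigl(\sqrt{|C|}-\sqrt{|H|}\bigr)\ge c(H).
\]
If $G'$ and $G''$ are disjoint, the first inequality is strict. Otherwise $D_1$ strictly decreases.

For MOTT, consider the contributions of a point $x$ to $M_2$ and to $N_2$. If $x\in G'\setminus G''$, both increase by $(|H|-|G'|)/m_{\cG_1}(x)$, and similarly for $x\in G''\setminus G'$. If $x\in G'\cap G''$, both change from $(|G'|+|G''|)/2$ to $|H|$. Hence the denominator of $T_2$ is unchanged and its numerator does not decrease. If $G'$ and $G''$ are disjoint, $T_2$ strictly increases. Otherwise $T_1$ does.

It remains to consider the cells. In both candidates, $H$ is a union of cells. The cells outside $H$ are the same, and those of $\cG_1$ inside $H$ subdivide those of $\cG_2$. Since $H$ lies in one cell of $\cC$,~\eqref{eq:pure} shows that $T_{3/2}(\cG_1,\cC)\le T_{3/2}(\cG_2,\cC)$.
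\end{proof}

\begin{theorem}\label{th:A3}
MOAL satisfies condition A.3 (Rag bag). MOTT satisfies it whenever each involved point lies in only one cluster of $\cG_1$.
\end{theorem}

\begin{proof}
For MOAL, let $b=|C_z|$. Then
\[
c(K\cup\{z\})-c(K)=n+\bigl(\sqrt n+\sqrt b-1\bigr).
\]
Adding $z$ to $Z$ raises the term of each point of $Z$ by at most $\sqrt n-\sqrt{n-1}$. The new term of $z$ is at most $\sqrt n+\sqrt b-1$. Hence
\[
c(Z\cup\{z\})-c(Z)\le n\bigl(\sqrt n-\sqrt{n-1}\bigr)+\bigl(\sqrt n+\sqrt b-1\bigr),
\]
which also holds trivially if $z\in Z$. As $\sqrt n-\sqrt{n-1}<1$ for $n\ge2$, the loss $L$ strictly decreases. Moreover, $D_1$ is unchanged if $z\notin Z$, and it decreases if $z\in Z$.

For MOTT, $T_1$ is unchanged. In each candidate, the two named clusters are cells, of sizes $n$ and $n+1$. So $N_{3/2}$ and $N_2$ are unchanged. The involved points contribute $(n^2+1)+n$ to $M_2$ in $\cG_1$, and at least $n^2+(n+1)$ in $\cG_2$. Thus $T_2$ does not decrease.

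The set $K$ lies in one cell of $\cC$, the point $z$ lies in another, and the points of $Z$ lie in $n$ different cells. For each cell $B$ of $\cC$, the nonzero numbers $|A\cap B|$ are the same in both candidates, with one possible exception. If $B$ contains both $z$ and a point of $Z$, two intersections of size one become a single intersection of size two. Hence the sums of the first and third terms in~\eqref{eq:cells} do not decrease. The sum of the second terms increases by at least
\[
\left(\frac{n^2}{\sqrt n}+\frac{n+1}{\sqrt{n+1}}\right)-\left(\frac{n^2+1}{\sqrt{n+1}}+\frac{n}{\sqrt n}\right)
=(n^2-n)\left(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\right),
\]
which is positive. So $T_{3/2}$ strictly increases.
\end{proof}

\begin{theorem}\label{th:A4}
MOAL satisfies condition A.4 (Cluster size versus quantity). MOTT satisfies it whenever each involved point lies in only one cluster of $\cG$.
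\end{theorem}

\begin{proof}
In passing from $\cG$ to $\cG_1$ and to $\cG_2$, the sum of the $3/2$-th powers of the cluster sizes decreases, respectively, by
\[
\alpha_1=r\bigl(2\sqrt2-2\bigr)>0.828\,r,\qquad \alpha_2=(r+1)^{3/2}-r^{3/2}-1.
\]
As a function of a real variable $r\ge0$, $\alpha_2$ is concave and vanishes at $0$. Thus $\alpha_2/r$ is nonincreasing, and for $r\ge2$ it is at most $(3\sqrt3-2\sqrt2-1)/2<0.684$. Consequently,
\begin{equation}\label{eq:margin}
\alpha_1-\alpha_2>0.14\,r.
\end{equation}
Neither operation changes $D_1$ or $T_1$. By~\eqref{eq:cost}, $L(\cG_i,\cC)=L(\cG,\cC)+\alpha_i$, which proves the claim for MOAL.

For MOTT, both operations decrease $M_2$ and $N_2$ by exactly $2r$, since $r(4-2)=(r+1)^2-r^2-1$. So $T_2$ is the same for $\cG_1$ and $\cG_2$.

Each named cluster is a cell of $\cG$ contained in a cell of $\cC$. Hence~\eqref{eq:pure} applies to the passage from $\cG$ to $\cG_i$, with $\alpha=\alpha_i$ and some $\beta=\beta_i\ge0$. Let $b\ge r+1\ge3$ be the size of the cell of $\cC$ containing the large cluster. By~\eqref{eq:margin},
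\[
\beta_2=\frac{2r}{\sqrt b}\le\frac{2r}{\sqrt3}<1.16\,r<9(\alpha_1-\alpha_2).
\]
It follows that $9\alpha_1+\beta_1>9\alpha_2+\beta_2$ and $19\alpha_1+\beta_1>19\alpha_2+\beta_2$. So $\cG_1$ has a strictly smaller $M_{3/2}$ and a strictly larger $D_{3/2}$ than $\cG_2$, and therefore a strictly smaller $T_{3/2}$.
\end{proof}

\begin{theorem}\label{th:A5}
MOTT and MOAL satisfy condition A.5 (Perfect match).
\end{theorem}

\begin{proof}
For MOTT, this is part of Theorem~\ref{th:metric}. We have $\MOAL=1$ exactly when $D_1=L=0$. Since $\delta(G,C)=0$ exactly when $G=C$, this means that $m_\cG(x)=m_\cC(x)$ and $\mu_\cG^x=\mu_\cC^x$ for all $x$. As before, this is equivalent to $\cG=\cC$.
\end{proof}

We continue with the conditions that are specific to biclustering.

\begin{theorem}\label{th:B1}
MOAL satisfies condition B.1 (Penalty for non-intersection area). MOTT satisfies it whenever the original score is positive, that is, whenever $U_\cG\cap U_\cC\ne\emptyset$.
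\end{theorem}

\begin{proof}
The added micro-objects lie outside $U_\cG\cup U_\cC$. The multiplicities of the old points and all intersections with classes stay the same. Thus $M_1$ and $M_2$ are unchanged, while $N_1$, $N_2$ and $D_1$ strictly increase. If $U_\cG\cap U_\cC\neq\emptyset$, then $T_1$ and $T_2$ strictly decrease.

Two points of $U_\cG$ share a cell after the change if and only if they did before. So every new cell is an old cell, possibly enlarged by added points, or else consists of added points only. Hence $M_{3/2}$ does not increase and $N_{3/2}$ increases. This proves the claim for MOTT.

For MOAL, enlarging $G$ by points outside $C$ cannot decrease $\delta(G,C)$, even when $C=\emptyset$. So no old term of $L$ decreases, and the new terms are nonnegative. Since $D_1$ strictly increases, MOAL strictly decreases.
\end{proof}

The exception is unavoidable for any symmetric measure $f$ with the invariance of Theorem~\ref{th:equiv}. Without it, we would have
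\begin{align*}
f(\{\{1\}\},\{\{2\}\})&>f(\{\{1,3\}\},\{\{2\}\})=f(\{\{2\}\},\{\{1,3\}\})\\
&>f(\{\{2,4\}\},\{\{1,3\}\})=f(\{\{2\}\},\{\{1\}\}),
\end{align*}
contradicting symmetry. MOCICE-BCubed needs the same exception, since its precision and recall vanish when $U_\cG\cap U_\cC=\emptyset$.

\begin{theorem}\label{th:B2to5}
MOTT and MOAL satisfy conditions B.2 (Background independence), B.3 (Scale invariance), B.4 (Copy invariance) and B.5 (Multiple cluster coverage penalty).
\end{theorem}

\begin{proof}
The definitions use only the points of $U_\cG\cup U_\cC$, which gives B.2. Scaling replaces each micro-object by $k^2$ copies, so B.3 follows from Theorem~\ref{th:equiv}.

For B.4, taking $k$ copies on disjoint sets of points multiplies every $M_d$, $N_d$ and $D_d$ by $k$, and likewise $L$ and $\sum|C|^{3/2}$. Both scores are unchanged. The proof of B.4 in~\cite{mocice} instead repeats each bicluster $k$ times on the same points, and the condition also holds under this reading. Indeed, the cells and the distributions $\mu^x$ are then unchanged, so $T_{3/2}$ and $T_2$ are too, while $M_1$, $N_1$, $D_1$, $L$ and $\sum|C|^{3/2}$ are multiplied by $k$.

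In B.5, the candidate has one bicluster and the gold standard has at least two, so Theorem~\ref{th:A5} applies.
\end{proof}

Theorems~\ref{th:metric} to~\ref{th:B2to5} establish results (i) and (ii) of the introduction. It remains to see what a metric must give up in order to tolerate every overlap, as MOAL does.

For $k\ge1$, let $\mathcal{W}$ consist of $k$ disjoint triples that avoid the points $1,2,3,4$. Let $\mathcal{W}'$ be obtained by splitting each triple into a pair and a singleton. Put $\cP=\{\{1,2\},\{3,4\}\}$ and $\cQ=\{\{1\},\{2\},\{3\},\{4\}\}$. Writing unions of multisets additively, define
\[
\cC=\cP+\mathcal{W},\quad \cC'=\cQ+\mathcal{W},\quad \cH=k\cQ+\mathcal{W},\quad \cH'=k\cQ+\mathcal{W}'.
\]
The two gold standards differ on only four of the $3k+4$ points. The two candidates agree on those four points, but $\cH$ recovers all $k$ triples and $\cH'$ recovers none.

\begin{theorem}\label{th:tradeoff}
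Suppose that $1-f$ is a metric on clusterings and that $f$ satisfies A.1 and A.4 for all candidates. Then, for every $k$,
\begin{equation}\label{eq:tradeoff}
f(\cH,\cC')-f(\cH',\cC')<2\bigl(1-f(\cC,\cC')\bigr).
\end{equation}
For MOTT, in contrast, the left-hand side is at least $4/39$ for every $k$, and the right-hand side tends to $0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
For $0\le j\le k$, let $\cH_j$ consist of $j\cP+(k-j)\cQ$ together with the triples, the first $j$ of which are split. Then $\cH_0=\cH$. For $j<k$, apply A.4 with $r=2$ to the clustering obtained from $\cH_j$ by replacing one copy of $\cQ$ by $\cP$. Splitting those two pairs gives $\cH_j$, and splitting the next triple gives $\cH_{j+1}$. Hence $f(\cH,\cC)<f(\cH_k,\cC)$.

With respect to $\cC'$, the clustering $\cH'$ is obtained from $\cH_k$ by $2k$ splits as in A.1. Hence $f(\cH_k,\cC')<f(\cH',\cC')$. Put $\varepsilon=1-f(\cC,\cC')$. Using~\eqref{eq:robust} twice,
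\[
f(\cH,\cC')\le f(\cH,\cC)+\varepsilon<f(\cH_k,\cC)+\varepsilon\le f(\cH_k,\cC')+2\varepsilon<f(\cH',\cC')+2\varepsilon.
\]

For MOTT, we have $T_1(\cH,\cC')=T_1(\cH',\cC')$ and $T_{3/2}(\cH,\cC')=T_2(\cH,\cC')=1$, whereas $T_2(\cH',\cC')=(5k+4)/(9k+4)$. The left-hand side of~\eqref{eq:tradeoff} is therefore at least $\frac13\cdot\frac{4k}{9k+4}\ge\frac4{39}$. Finally, each $D_d(\cC,\cC')$ is independent of $k$ and each $M_d(\cC,\cC')$ is at least $3k$, so $\MOTT(\cC,\cC')\to1$.
\end{proof}

Thus, if a metric satisfies A.1 and A.4 without restriction and regards a disagreement on four points as negligible for large $k$, it must also regard the loss of all $k$ triples in $\cH'$ as negligible. Some restriction on overlap, such as the one in Theorem~\ref{th:A4}, is needed to avoid this.

\section{Conclusions}
\label{sec:conclusions}

The ten meta-evaluation conditions, with the two provisos needed for consistency, can be satisfied for all class sizes and all candidates. MOAL does so, whereas MOCICE-BCubed F$_1$ violates three of them. The conditions can also be combined with a metric on all biclusterings. MOTT achieves this, with a restriction on the overlap of the modified clusters in A.2--A.4 and the unavoidable exception of a zero score in B.1.

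Theorem~\ref{th:tradeoff} explains the restriction in A.4. Its proof uses repeated clusters, and we have not settled the corresponding question when repetition is forbidden. Nor have we shown that the restrictions in A.2 and A.3 are necessary for a continuous metric. Our results are theoretical, and neither measure is corrected for chance. A comparison of their rankings with human judgements on real biclusterings remains to be done.

\begin{thebibliography}{99}

\bibitem{Amigo} E.~Amig\'o, J.~Gonzalo, J.~Artiles and F.~Verdejo, A comparison of extrinsic clustering evaluation metrics based on formal constraints, \emph{Information Retrieval} 12 (2009), 461--486.

\bibitem{Bagga} A.~Bagga and B.~Baldwin, Entity-based cross-document coreferencing using the vector space model, \emph{Proc. COLING-ACL}, 1998.

\bibitem{CMZ} S.~Chen, B.~Ma and K.~Zhang, On the similarity metric and the distance metric, \emph{Theoretical Computer Science} 410 (2009), 2365--2376.

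\bibitem{DeWolfe} R.~DeWolfe, P.~Pra{\l}at and F.~Th\'eberge, A pragmatic method for comparing clusterings with overlaps and outliers, arXiv:2602.14855, 2026.

\bibitem{Furuichi} S.~Furuichi, Information theoretical properties of Tsallis entropies, \emph{Journal of Mathematical Physics} 47 (2006), 023302.

\bibitem{Gates} A.~J.~Gates, I.~B.~Wood, W.~P.~Hetrick and Y.-Y.~Ahn, Element-centric clustering comparison unifies overlaps and hierarchy, \emph{Scientific Reports} 9 (2019), 8574.

\bibitem{Gosgens} M.~G\"osgens, A.~Tikhonov and L.~Prokhorenkova, Systematic analysis of cluster similarity indices: how to validate validation measures, \emph{Proc. ICML}, PMLR 139, 2021.

\bibitem{HC} D.~Horta and R.~J.~G.~B.~Campello, Similarity measures for comparing biclusterings, \emph{IEEE/ACM Transactions on Computational Biology and Bioinformatics} 11 (2014), 942--954.

\bibitem{MS} E.~Marczewski and H.~Steinhaus, On a certain distance of sets and the corresponding distance of functions, \emph{Colloquium Mathematicum} 6 (1958), 319--327.

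\bibitem{PM} A.~Patrikainen and M.~Meil\u{a}, Comparing subspace clusterings, \emph{IEEE Transactions on Knowledge and Data Engineering} 18 (2006), 902--916.

\bibitem{Rastegin} A.~E.~Rastegin, On generalized entropies and information-theoretic Bell inequalities under decoherence, arXiv:1410.7889, 2014.

\bibitem{cice} H.~Rosales-M\'endez and Y.~Ram\'irez-Cruz, CICE-BCubed: a new evaluation measure for overlapping clustering algorithms, \emph{Proc. CIARP}, 2013.

\bibitem{mocice} H.~Rosales-M\'endez and Y.~Ram\'irez-Cruz, MOCICE-BCubed F$_1$: a new evaluation measure for biclustering algorithms, arXiv:1512.00228, 2015.

\bibitem{SJ} D.~A.~Simovici and S.~Jaroszewicz, A new metric splitting criterion for decision trees, \emph{International Journal of Parallel, Emergent and Distributed Systems} 21 (2006), 239--256.

\bibitem{vanStaden} S.~van Staden, Pointwise metrics for clustering evaluation, arXiv:2405.10421, 2024.

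\bibitem{ZLZ} D.~Zhou, J.~Li and H.~Zha, A new Mallows distance based metric for comparing clusterings, \emph{Proc. ICML}, 2005.

\end{thebibliography}

\end{document}
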